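# Self-Concordant Barriers for Law-Invariant Stochastic Constraints on Scenario Trees and in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard iteration bounds of interior-point methods for stochastic programs do not depend on the Hilbert space of the decisions, but they grow with the number of scenarios. We determine when a better self-concordant barrier can remove this growth for a law-invariant constraint, that is, one that is unchanged when the branches of the scenario tree are relabeled. For every such open convex constraint on an $\mathbb R^d$-valued outcome of a $T$-stage problem, there is an integer $j\in\{0,\dots,T\}$ with the following property. On equiprobable trees with sufficiently large branching numbers $K_1,\dots,K_T$, the optimal barrier parameter is $\Theta(K_1\cdots K_j)$, with constants depending on the constraint. The integer $j$ is the first stage after which the constraint involves only conditional means and covariances. No other growth rate occurs, even with auxiliary variables. For bounded constraints, we also find the exact limiting error of the best approximation whose parameter grows at an intermediate rate. Finally, a law-invariant open convex subset of $L^2([0,1)^T;\mathbb R^d)$ has a barrier with finite parameter if and only if it is determined by the mean and by the covariance matrices of the martingale increments.

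**Keywords** Stochastic programming · Interior-point methods · Self-concordant barriers · Law invariance · Hilbert space

**Mathematics Subject Classification** 90C15 · 90C25 · 90C48 · 90C51

## 1 Introduction

The methods of Nesterov and Nemirovskii [1] minimize a linear function over a convex set in $O(\sqrt\vartheta\,\ln(1/\epsilon))$ Newton iterations, where $\vartheta$ is the parameter of a self-concordant barrier for the set. Renegar [2] carried this theory to Hilbert spaces, and Faybusovich and Moore [3] applied it to linear-quadratic control. Its reach in infinite dimensions depends on which sets have a barrier with finite parameter. The universal barrier [1, 4] does not answer this question, because its parameter is the dimension.

In stochastic programming, the dimension that matters is the number of scenarios. It enters the complexity bounds of Zhao [5] for linear recourse, of Mehrotra and Özevin [6] for semidefinite recourse, and of Zhao [7] and Chen and Mehrotra [8] for multistage convex problems. Alzalg [9] studied two-stage linear problems in a Hilbert space, with $m_1$ first-stage constraints and $m_2$ constraints in each of $K$ scenarios. He obtained the bound $O(\sqrt{m_1+Km_2}\,\ln(\mu^0/\epsilon))$, which does not depend on the space, and proposed extending the theory to stochastic convex programming. The factor $K$ remains, so the bound deteriorates as a continuous distribution is sampled more finely. Mehrotra and Özevin [10] removed this factor from the first-stage iteration count of a weighted method, under an additional probabilistic assumption.

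Some constraints do not need the factor $K$. A bound on a variance is one quadratic inequality, however many scenarios there are. One might hope that other constraints which average over the scenarios also have bounded parameters, or at least parameters such as $\ln K$ or $\sqrt K$. We settle this for all law-invariant open convex constraints on finite-dimensional outcomes. No separability, smoothness or algebraic description is assumed. To each constraint we attach an integer $j$, called its *order*, and we prove three results.

- On equiprobable trees with large branching numbers, the optimal parameter is proportional to the number of nodes at stage $j$ (Theorem 6.1). For two-stage problems this is a dichotomy: the parameter is bounded for mean–covariance constraints and is $\Theta(K)$ for all others.
- For bounded constraints, approximation does not create intermediate rates. A parameter far below the number of nodes at stage $i+1$ gives, in the limit, no smaller error than constraints of order at most $i$ already give (Theorem 6.2).
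- In the Hilbert space of square-integrable outcomes, a finite parameter exists exactly for the constraints of order zero (Theorem 6.3). This marks the limit, among law-invariant constraints, of an extension of [9] to continuous distributions by self-concordant barriers.

Earlier lower bounds on barrier parameters include the bound for simplicial corners [1, Proposition 2.3.6] and its extension by cross-ratios due to Hildebrand [11]. The closest result is that of Bubeck, Cohen, Lee and Li [12], who proved an almost linear lower bound for symmetric barriers on $\ell_p$ balls. Our bounds apply to every barrier and to every extended formulation.

The lower bounds use Lindeberg's replacement method; see Chatterjee [13]. Koehler and Sohn [14] have used self-concordant barriers to prove universality results, and we use that connection in the opposite direction. The fact that smoothness beyond second order is a strong restriction in a Hilbert space goes back to Nemirovskii and Semenov [15]. Our argument replaces an entire subtree at each step, using the random arrays of Austin and Panchenko [16]. The first two moments of such a subtree turn out to be exactly the invariants of a product of orthogonal groups, and this symmetry yields the matching barrier.

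Our results concern barrier parameters. They are not lower bounds for arbitrary algorithms, and we do not claim that the barriers constructed here are cheap to evaluate.

Section 2 collects the known results that we use. Section 3 formulates the problem and gives examples. Section 4 compares the optimal values of random objectives. Section 5 establishes the fundamental properties of law-invariant constraints. Section 6 contains the main theorems, and Section 7 discusses the assumptions.

## 2 Preliminaries

All Hilbert spaces are real. Let $Q$ be a nonempty open convex subset of a Hilbert space $V$. A convex function $F\in C^3(Q)$ is *self-concordant* if
$$|D^3F(x)(u,u,u)|\le 2\big(D^2F(x)(u,u)\big)^{3/2}\qquad(x\in Q,\ u\in V).$$
It is a *$\vartheta$-barrier*, where $\vartheta\ge1$, if it also tends to infinity at every boundary point of $Q$ and
$$\big(DF(x)(u)\big)^2\le\vartheta\,D^2F(x)(u,u).$$
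The Hessian may be singular. We write $\nu(Q)$ for the infimum of the possible values of $\vartheta$, with $\nu(Q)=\infty$ if there is no barrier.

To allow auxiliary variables, let $P\subseteq V$ be any nonempty convex set. We define $\hat\nu(P)$ as the infimum of $\nu(\hat P)$ over all representations $P=A(\hat P)$, where $\hat P$ is an open convex subset of some Hilbert space and $A$ is continuous and affine. Thus $\hat\nu(Q)\le\nu(Q)$, and $\hat\nu$ does not increase under continuous affine images.

Barriers can be composed with continuous affine maps, and their parameters add under summation. The function $-\ln(R^2-\|x\|^2)$ is a $1$-barrier for a ball. Hence
$$\hat\nu(P\cap B)\le\hat\nu(P)+1\le2\hat\nu(P)\tag{1}$$
for every open ball $B$ that meets $P$.

The support function of $P$ is $h_P(c):=\sup_{x\in P}\langle c,x\rangle$. The Hausdorff distance between bounded convex sets satisfies $d_H(P,P')=\sup_{\|c\|\le1}|h_P(c)-h_{P'}(c)|$.

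**Theorem 2.1** [1, Theorem 2.4.1], [17, Theorems 4.1.7, 4.1.8 and 4.2.4]

(i) *Let $F$ be a $\vartheta$-barrier on a bounded set $Q\subset\mathbb R^n$. Then $DF(x)(x'-x)\le\vartheta$ for $x,x'\in Q$. The function $F^*(c):=\max_x\{\langle c,x\rangle-F(x)\}$ is self-concordant on $\mathbb R^n$, and its gradient is the maximizer.*

(ii) *Let $g$ be self-concordant on a whole space, and let $r:=\big(D^2g(a)(u-a,u-a)\big)^{1/2}$. Then*
$$\langle\nabla g(u)-\nabla g(a),u-a\rangle\ge\frac{r^2}{1+r}.$$
*If $r<1$, then also*
$$r-\ln(1+r)\le g(u)-g(a)-\langle\nabla g(a),u-a\rangle\le-r-\ln(1-r).$$

Part (ii) concerns the restriction of $g$ to a line, so it holds in every Hilbert space.

**Theorem 2.2** [1, Theorem 2.5.1], [4] *If a nonempty open convex set $Q\subset\mathbb R^n$ contains no line, then $x\mapsto\ln\operatorname{vol}\big((Q-x)^\circ\big)$ is an $n$-barrier of class $C^\infty$. Here $\circ$ denotes the polar set.*

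By factoring out the lines, we obtain a smooth $n$-barrier for every nonempty open convex $Q\subseteq\mathbb R^n$. It is invariant under all orthogonal maps that preserve $Q$.

**Theorem 2.3** [18, 19] *Let a compact Lie group act orthogonally on a Euclidean space, and let the components of a map $M$ generate its invariant polynomials. Then every invariant $C^\infty$ function has the form $\varphi\circ M$ with $\varphi\in C^\infty$. For the full orthogonal group acting on a tuple of vectors, the invariant polynomials are generated by the inner products.*

We also use an elementary fact. If $Y,Y'$ are finite-rank operators from a Hilbert space $H$ to another Hilbert space, then
$$YY^*=Y'Y'^*\iff Y'=YO\ \text{ for some orthogonal operator }O\text{ on }H.\tag{2}$$
Indeed, the left side makes $Y^*a\mapsto Y'^*a$ an isometry between finite-dimensional subspaces of $H$, and this isometry extends to an orthogonal operator.

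## 3 Problem Formulation and Assumptions

We first place all scenario trees in one probability space, so that the same constraint can be compared across trees.

### 3.1 Scenario Trees

Let $\Omega:=[0,1)^T$ carry Lebesgue measure, where $T\ge1$. The coordinate $\omega_t$ is revealed at stage $t$. The usual two-stage problem has one random stage and corresponds to $T=1$. We write $\mathbb E_t$ for conditional expectation given $\omega_1,\dots,\omega_t$, and we put $\mathbb E:=\mathbb E_0$ and $\Delta_t:=\mathbb E_t-\mathbb E_{t-1}$.

A *scenario tree* $\mathcal T$ is a finite rooted tree with all leaves at depth $T$. The children $w$ of each nonleaf node carry half-open intervals $I_w$, with rational endpoints, that partition $[0,1)$. The length $q_w$ of $I_w$ is the transition probability to $w$. A node $v$ reached by the path $v_1,\dots,v_t=v$ is identified with the box
$$I_{v_1}\times\dots\times I_{v_t}\times[0,1)^{T-t},$$
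whose probability is denoted by $p_v$. The *mesh* of $\mathcal T$ is $\max_wq_w$.

Let $\mathcal N_t$ be the set of nodes at depth $t$. Their number and their effective number are
$$N_t:=|\mathcal N_t|,\qquad N_t^*:=\Big(\sum_{v\in\mathcal N_t}p_v^3\Big)^{-1/2}.$$
We have $1/\max_{v\in\mathcal N_t}p_v\le N_t^*\le N_t$. In the *equiprobable tree* with branching numbers $K_1,\dots,K_T$, every transition to depth $t$ has probability $1/K_t$. In that case $N_t=N_t^*=K_1\cdots K_t$.

Outcomes take values in a Hilbert space $\mathcal H\neq\{0\}$. Let $\mathcal S_{\mathcal T}\subset L^2(\Omega;\mathcal H)$ consist of the functions that are constant on the leaves of $\mathcal T$, and let $\Pi_{\mathcal T}$ be the orthogonal projection onto it. The union $\mathcal S$ of these spaces consists of all step functions on rational grids. Any two of its elements belong to a common $\mathcal S_{\mathcal T}$. Norms and inner products of outcomes are those of $L^2$.

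For a positive integer $L$, an *$L$-cell* is an interval $[(i-1)/L,i/L)$. A *rearrangement* is a map $\sigma:\Omega\to\Omega$ of the form
$$\sigma(\omega)_t=\pi_{t,\omega}(\omega_t),\qquad t=1,\dots,T,$$
where, for some $L$, each $\pi_{t,\omega}$ permutes the $L$-cells by translations and depends only on the $L$-cells containing $\omega_1,\dots,\omega_{t-1}$. For fixed $L$, these maps form the automorphism group of the $L$-ary tree.

### 3.2 Problem Formulation

A constraint is a set $\mathcal Q\subseteq\mathcal S$ of acceptable outcomes. Its version on a tree is $\mathcal Q_{\mathcal T}:=\mathcal Q\cap\mathcal S_{\mathcal T}$. We consider problems of the form
$$\inf\ \langle g,x\rangle\quad\text{s.t.}\quad\mathcal Ax\in\mathcal Q_{\mathcal T},\quad\|x\|<\rho,\quad x\in\mathcal X.\tag{3}$$
Here $\mathcal X$ is a Hilbert space of policies, and the continuous affine map $\mathcal A$ contains the random data.

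We call $\mathcal Q$ *law-invariant* if $y\circ\sigma\in\mathcal Q$ for all $y\in\mathcal Q$ and all rearrangements $\sigma$. This holds whenever membership depends only on the distribution of $y$, or only on its nested distribution in the sense of Pflug [20].

**Assumption 3.1** *The set $\mathcal Q$ is nonempty, convex and law-invariant, and $\mathcal Q_{\mathcal T}$ is open in $\mathcal S_{\mathcal T}$ for every tree $\mathcal T$.*

**Assumption 3.2** *The outcome space is $\mathcal H=\mathbb R^d$.*

Assumption 3.2 places no restriction on $\mathcal X$. The lower bound in Theorem 6.1 does not need it.

Deterministic and adapted variables fit this format. A variable that is known at stage $t$ is written as $\mathbb E_ty^{(t)}$, where $y^{(t)}$ is a block of components of $y$. This substitution commutes with rearrangements and has a linear right inverse, so it changes no barrier parameter. In particular, the linear inequalities in [9] form a constraint of this kind with $T=1$ and $d=m_1+m_2$.

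For $0\le j\le T$, define the *moments at stage $j$* by
$$M_j(y):=\Big(\mathbb E_jy,\ \ \mathbb E_j[\Delta_{j+1}y\otimes\Delta_{j+1}y],\ \dots,\ \mathbb E_j[\Delta_Ty\otimes\Delta_Ty]\Big).$$
Thus $M_T(y)=y$, while $M_0(y)$ consists of the mean and the covariances of the $T$ martingale increments. By the tower property, $M_j(y)$ determines $M_{j-1}(y)$.

**Definition 3.1** The *order* of $\mathcal Q$ is the least $j$ such that $y\in\mathcal Q$, $y'\in\mathcal S$ and $M_j(y')=M_j(y)$ imply $y'\in\mathcal Q$.

### 3.3 Example Models

Let $d=1$. The constraint $\mathbb Ey+\sqrt{\operatorname{Var}y}<1$ has order zero.

For the other examples, take two step functions $z_1,z_2$ on $[0,1)$ with mean zero and variance one. Let $z_1$ take the values $\pm1$. Let $z_2$ take two values, with a very small probability for the positive one. Then $\mathbb E|z_2|$ is close to $0$ and $\mathbb E(z_2)_+^2$ is close to $1$. The following orders are verified by comparing common multiples of the indicated outcomes.

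- For $1\le j\le T$ and $0<\alpha<1$, the conditional value-at-risk constraint $\operatorname{CVaR}_\alpha(\mathbb E_jy)<1$ has order $j$. Compare $z_1(\omega_j)$ with $z_2(\omega_j)$.
- For $1\le j<T$, the constraint $\mathbb E\sqrt{\mathbb E_j(y-\mathbb E_jy)^2}<1$ has order $j$. Compare $z_1(\omega_j)z_1(\omega_T)$ with $z_2(\omega_j)z_1(\omega_T)$.
- The requirement that $y<1$ in every scenario has order $T$. Compare $z_2(\omega_T)$ with $-z_2(\omega_T)$.

The last pair also shows that the constraint
$$\mathbb E\,(y_+^2+4y_-^2)<1\tag{4}$$
has order $T$. It describes simple recourse with different quadratic penalties for surplus and shortage. This set has no corners and lies between the balls of radii $1/2$ and $1$.

## 4 Comparison of the Optimal Values of Random Objectives

We show here that the support function of a set with a small barrier parameter can hardly distinguish random objectives with the same first two moments. The estimate does not depend on the dimensions of the blocks or on the number of values they take. This will allow a block to be a whole subtree. We write $\mathbf E$ for expectation over the random objectives.

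**Lemma 4.1** *Let $g$ be self-concordant on a whole Hilbert space. Let $\xi,\eta$ be finitely valued random vectors with equal means and covariances, all of whose values lie in one set of diameter at most $\delta$. Put*
$$b:=\delta^2\,\mathbf E\big(\|\nabla g(\xi)\|^2+\|\nabla g(\eta)\|^2\big).$$
*Then $|\mathbf Eg(\xi)-\mathbf Eg(\eta)|\le68\,b^{3/4}$.*

*Proof* By convexity, $g(\xi)-g(\eta)\le\delta\|\nabla g(\xi)\|$, and the same holds with $\xi$ and $\eta$ exchanged. The difference of expectations is therefore at most $b^{1/2}$. This settles the case $b\ge1$.

Let $b<1$. Among all values of $\xi$ and $\eta$, choose $a$ with the smallest $\|\nabla g(a)\|$. For any value $u$, let $r$ be as in Theorem 2.1(ii), and put
$$s:=\langle\nabla g(u)-\nabla g(a),u-a\rangle,\qquad B:=g(u)-g(a)-\langle\nabla g(a),u-a\rangle.$$
Then $0\le B\le s\le2\delta\|\nabla g(u)\|$ and $r^2\le s(1+r)$.

If $s\le1/6$, then $r\le1/2$ and $r^2\le3s/2$. Theorem 2.1(ii) gives
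$$|B-r^2/2|\le\frac{r^3}{3(1-r)}\le2s^{3/2}.$$
If $s>1/6$, we use $r^2\le s+sr\le s+(s^2+r^2)/2$ to obtain
$$|B-r^2/2|\le\max\{B,r^2/2\}\le s+s^2/2\le7s^2.$$
Thus $g(u)$ differs from the second-order Taylor polynomial at $a$ by at most $2s^{3/2}+7s^2$.

This polynomial has the same expectation at $\xi$ and at $\eta$. Under either law, $\mathbf Es^2\le4b$. By Jensen's inequality, the two remainders together contribute at most $2\big(2(4b)^{3/4}+28b\big)\le68\,b^{3/4}$. □

**Lemma 4.2** *Let $V=V_1\oplus\dots\oplus V_n$ be an orthogonal sum of Hilbert spaces, and let $P\subset V$ be a nonempty convex set on which $\|x\|\le R$. Let each of $\xi=(\xi_i)$ and $\eta=(\eta_i)$ have independent, finitely valued blocks. Suppose that $\xi_i$ and $\eta_i$ have equal means and covariances and take values in one set of diameter at most $\delta_i$. Then*
$$|\mathbf Eh_P(\xi)-\mathbf Eh_P(\eta)|\le400\,R\,\delta\,\hat\nu(P)^{1/3},\qquad\text{where }\ \delta:=\Big(\sum_i\delta_i^6\Big)^{1/6}.$$

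*Proof* We may assume that $R\delta>0$ and $\hat\nu(P)<\infty$. Take a representation $P=A(\hat P)$ with a $\vartheta_0$-barrier on $\hat P$. Intersect $\hat P$ with a finite-dimensional subspace and a ball that contain near maximizers for the finitely many values of $\xi$ and $\eta$. This gives a bounded finite-dimensional set $Q$ with a $\vartheta$-barrier $F$, where $\vartheta:=2\vartheta_0$. On these values, $h:=h_{A(Q)}$ is as close to $h_P$ as we wish.

Define
$$G(c):=\max_{x\in Q}\{\langle c,Ax\rangle-F(x)\},\qquad c\in V.$$
By Theorem 2.1(i), $G$ is self-concordant on $V$ and $\nabla G(c)\in P$. The optimality condition for the maximizer, together with $DF(x)(x'-x)\le\vartheta$, gives
$$h(c)-\frac\vartheta s\le\frac{d}{ds}G(sc)\le h(c)\qquad(s>0).$$
Integration over $[t,2t]$ yields
$$0\le t\,h(c)-\big(G(2tc)-G(tc)\big)\le\vartheta.\tag{5}$$

For $0\le\theta\le1$, let $\zeta^\theta$ have independent blocks, where block $i$ has the law of $\xi_i$ with weight $1-\theta$ and the law of $\eta_i$ with weight $\theta$. Put $m_\theta:=\min\{\theta,1-\theta\}$. The function $\theta\mapsto\mathbf EG(t\zeta^\theta)$ is a polynomial. Its derivative is the sum over $i$ of the expected change caused by replacing $\xi_i$ with $\eta_i$ in block $i$.

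Fix the other blocks and apply Lemma 4.1 to block $i$. The resulting quantity $b$ has expectation at most
$$t^2\delta_i^2\,m_\theta^{-1}\,\mathbf E\|\nabla_iG(t\zeta^\theta)\|^2.$$
Jensen's inequality, Hölder's inequality and the bound $\sum_i\|\nabla_iG\|^2\le R^2$ now give, for $0<\theta<1$,
$$\Big|\frac{d}{d\theta}\mathbf EG(t\zeta^\theta)\Big|\le68\,m_\theta^{-3/4}\,t^{3/2}\sum_i\delta_i^{3/2}\big(\mathbf E\|\nabla_iG(t\zeta^\theta)\|^2\big)^{3/4}\le68\,m_\theta^{-3/4}(tR\delta)^{3/2}.$$
Since $\int_0^1m_\theta^{-3/4}\,d\theta<7$, we obtain
$$|\mathbf EG(t\xi)-\mathbf EG(t\eta)|\le476\,(tR\delta)^{3/2}.$$
Using this at $t$ and $2t$ in (5), we find
$$|\mathbf Eh(\xi)-\mathbf Eh(\eta)|\le\frac\vartheta t+1830\,t^{1/2}(R\delta)^{3/2}.$$
For $t:=\vartheta^{2/3}/(100R\delta)$, the right side equals $283\,R\delta\,\vartheta^{1/3}\le400\,R\delta\,\vartheta_0^{1/3}$. It remains to let $h$ approach $h_P$ and $\vartheta_0$ approach $\hat\nu(P)$. □

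## 5 Fundamental Properties of Law-Invariant Constraints

This section establishes two complementary properties. A small barrier parameter forces approximate dependence on moments (Theorem 5.1), and exact dependence on moments gives a small parameter (Theorem 5.2). We begin with two lemmas on symmetry.

**Lemma 5.1** *For every $y\in\mathcal S$ and every tree $\mathcal T$, the function $\Pi_{\mathcal T}y$ is a convex combination of rearrangements of $y$. Consequently, if $\mathcal Q$ is nonempty, convex and law-invariant, then $\Pi_{\mathcal T}\mathcal Q=\mathcal Q_{\mathcal T}$, and $h_{\mathcal Q}=h_{\mathcal Q_{\mathcal T}}$ on $\mathcal S_{\mathcal T}$.*

*Proof* Choose $L$ so that $y$ and $\mathcal T$ are both defined on the grid of $L$-cells. Consider the rearrangements on this grid that preserve every leaf of $\mathcal T$. They form a finite group.

For each node $v\in\mathcal N_{t-1}$ with child $w$, this group contains the maps that exchange two cells of $I_w$ in coordinate $t$ on the box $v$ and fix everything else. It therefore acts transitively on the grid boxes inside each leaf. The average of $y\circ\sigma$ over the group is thus $\Pi_{\mathcal T}y$. The other assertions follow at once. □

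Next we describe the level sets of $M_j$ on a tree. For $v\in\mathcal N_j$ and $t>j$, let $H_{v,t}$ be the space of real functions $f$ that are constant on leaves, vanish outside $v$, and satisfy $\Delta_tf=f$. Every $y\in\mathcal S_{\mathcal T}$ has the orthogonal decomposition
$$y=\mathbb E_jy+\sum_{v\in\mathcal N_j}\sum_{t>j}\mathbf 1_v\,\Delta_ty.\tag{6}$$
We identify $\mathbf 1_v\Delta_ty$ with the operator $Y_{v,t}:H_{v,t}\to\mathcal H$ given by $Y_{v,t}f:=\mathbb E[fy]$. Expanding in an orthonormal basis of $H_{v,t}$ shows that this is an isometry onto the space of all such operators with the Hilbert–Schmidt norm. It also shows that
$$Y_{v,t}Y_{v,t}^*=p_v\,\mathbb E_j[\Delta_ty\otimes\Delta_ty]\big|_v.\tag{7}$$
Let $\Gamma_j$ be the product of the orthogonal groups of the spaces $H_{v,t}$. It acts on $\mathcal S_{\mathcal T}$ by the linear isometries $Y_{v,t}\mapsto Y_{v,t}O_{v,t}$, leaving $\mathbb E_jy$ fixed. By (2) and (7), its orbits are exactly the level sets of $M_j$.

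**Lemma 5.2** *Let $\mathcal Q$ be bounded and satisfy Assumption 3.1. Then $\mathcal Q$ has order at most $j$ if and only if $h_{\mathcal Q}(c)$ depends only on $M_j(c)$ for $c\in\mathcal S$.*

*Proof* The order is at most $j$ exactly when every $\mathcal Q_{\mathcal T}$ is invariant under $\Gamma_j$. A nonempty open convex set is the interior of its closure, so it is determined by its support function. Hence $\mathcal Q_{\mathcal T}$ is invariant exactly when $h_{\mathcal Q_{\mathcal T}}$ is. Lemma 5.1 completes the proof. □

We now transfer an objective $c\in\mathcal S$ to an arbitrary tree. Attach independent uniform labels $U_w\in[0,1)$ to the nonroot nodes. Let $c^U\in\mathcal S_{\mathcal T}$ take the value $c(U_{v_1},\dots,U_{v_T})$ on the leaf with path $v_1,\dots,v_T$. For a nonempty bounded convex set $P\subset\mathcal S_{\mathcal T}$, which need not have any symmetry, define
$$\bar h_P(c):=\mathbf E\,h_P(c^U),\qquad c\in\mathcal S.$$
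The map $c\mapsto c^U$ is linear, and
$$\mathbf E\|c^U\|^2=\|c\|^2.\tag{8}$$

**Lemma 5.3** (i) *If $\|y\|\le R$ on $P$, then $\bar h_P$ is sublinear, $R$-Lipschitz and invariant under rearrangements.*

(ii) *Let $\mathcal Q$ satisfy Assumption 3.1, with $\|y\|\le R$ on $\mathcal Q$. If $c$ is a step function on the grid of $L$-cells and $\mathcal T$ has mesh $q$, then*
$$|\bar h_{\mathcal Q_{\mathcal T}}(c)-h_{\mathcal Q}(c)|\le R\,\|c\|_\infty\sqrt{2T}\,(Lq)^{1/4}.$$

*Proof* (i) Sublinearity is clear, and the Lipschitz bound follows from (8). For a rearrangement $\sigma$, we have $(c\circ\sigma)^U=c^{U'}$, where $U'$ is obtained by applying $\sigma$ along every path. Given all labels at smaller depths, each $U'_w$ is a measure-preserving function of $U_w$. The labels $U'$ are therefore again independent and uniform.

(ii) For a nonleaf node $v$, let $\beta_v(i)$ be the sum of $q_w$ over the children $w$ whose label lies in the $i$th $L$-cell. Its mean is $1/L$ and its variance is at most $q/L$. Hence
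$$\tau_v:=\frac12\sum_{i=1}^L|\beta_v(i)-1/L|\qquad\text{satisfies}\qquad\mathbf E\tau_v\le\frac12\sqrt{Lq}.$$
Pass to a grid that refines both the $L$-cells and all intervals of $\mathcal T$. For each $i$, move a mass $\min\{\beta_v(i),1/L\}$ from the children with labels in the $i$th $L$-cell into that cell, and match the remaining cells arbitrarily. This gives a permutation $\pi_v$ of the fine cells. Outside a set of length $\tau_v$, it sends each point of $I_w$ into the $L$-cell containing $U_w$.

Let $\sigma$ apply $\pi_v$ to $\omega_t$ whenever $\omega\in v\in\mathcal N_{t-1}$. Then $\sigma$ is a rearrangement, and $c\circ\sigma=c^U$ outside a set of measure at most $\sum_vp_v\tau_v$. It follows that
$$\mathbf E\|c^U-c\circ\sigma\|^2\le2T\|c\|_\infty^2\sqrt{Lq}.$$
By Lemma 5.1, $h_{\mathcal Q_{\mathcal T}}(c^U)=h_{\mathcal Q}(c^U)$. The claim follows because $h_{\mathcal Q}$ is $R$-Lipschitz and $h_{\mathcal Q}(c\circ\sigma)=h_{\mathcal Q}(c)$. □

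**Theorem 5.1** *Let $\mathcal T$ be any tree and $0\le j<T$. Let $P\subset\mathcal S_{\mathcal T}$ be a nonempty convex set on which $\|y\|\le R$. If $c,c'\in\mathcal S$ satisfy $M_j(c)=M_j(c')$ and $\|c\|_\infty,\|c'\|_\infty\le1$, then*
$$|\bar h_P(c)-\bar h_P(c')|\le800\,R\,\Big(\frac{\hat\nu(P)}{N_{j+1}^*}\Big)^{1/3}.$$

*Proof* Condition on the labels at depths at most $j$, and split $c^U$ into the orthogonal blocks
$$\xi_v:=\mathbf 1_v\,c^U,\qquad v\in\mathcal N_{j+1}.$$
These blocks are independent, because they depend on the labels of disjoint subtrees. They are finitely valued, and $\|\xi_v\|\le\sqrt{p_v}$.

Let $u\in[0,1)^j$ be the list of labels of the nonroot ancestors of $v$. The value of $\xi_v$ on any leaf below $v$ has mean $(\mathbb E_jc)(u)$. Now take two leaves below $v$ whose paths agree exactly up to depth $s$, where $j<s\le T$. Given their common labels, their values are independent and have the same conditional mean, namely $\mathbb E_sc$ evaluated at those labels. Their cross-covariance is therefore
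$$\mathbb E_j\big[(\mathbb E_sc-\mathbb E_jc)\otimes(\mathbb E_sc-\mathbb E_jc)\big](u)=\sum_{t=j+1}^s\mathbb E_j[\Delta_tc\otimes\Delta_tc](u).$$
Thus $M_j(c)$ determines the mean and the covariance of the whole block $\xi_v$.

The blocks of $c^U$ and $c'^U$ consequently satisfy the hypotheses of Lemma 4.2 with $\delta_v=2\sqrt{p_v}$. Here $\big(\sum_v\delta_v^6\big)^{1/6}=2(N_{j+1}^*)^{-1/3}$. We apply that lemma and then average over the conditioned labels. □

The barrier construction rests on the fact that self-concordance is tested along lines, and that every line can be rotated into one fixed subspace of small dimension.

**Theorem 5.2** *Let $H_1,\dots,H_m$ be Hilbert spaces and $n\ge1$. Let $V$ be the Hilbert space of tuples $y=(y_0,Y_1,\dots,Y_m)$, where $y_0\in\mathbb R^n$ and each $Y_i:H_i\to\mathbb R^d$ is a bounded operator. Put*
$$M(y):=(y_0,Y_1Y_1^*,\dots,Y_mY_m^*).$$
*If membership in a nonempty open convex set $Q\subseteq V$ depends only on $M(y)$, then $Q$ has an $(n+2md^2)$-barrier.*

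*Proof* Choose subspaces $H_i'\subseteq H_i$ of dimension $\min\{2d,\dim H_i\}$. Let $V'$ consist of the tuples in which each $Y_i$ vanishes on the orthogonal complement of $H_i'$. Then $\dim V'\le n+2md^2$. Let $\Gamma$ and $\Gamma'$ be the products of the orthogonal groups of the $H_i$ and of the $H_i'$, respectively.

For $y,\tilde y\in V$, the ranges of $Y_i^*$ and $\tilde Y_i^*$ span a space of dimension at most $2d$. Hence
$$\text{some }\gamma\in\Gamma\text{ maps both }y\text{ and }\tilde y\text{ into }V'.\tag{9}$$
In particular, $Q':=Q\cap V'$ is nonempty. By Theorem 2.2 and the remark following it, $Q'$ has a smooth $\Gamma'$-invariant $(n+2md^2)$-barrier $f$. For $y\in Q$, define
$$F(y):=f(y'),\qquad\text{where }y'\in V'\text{ and }M(y')=M(y).$$
Such a representative $y'$ exists by (9), and it is unique up to $\Gamma'$ by (2). Thus $F$ is well defined, is invariant under $\Gamma$, and extends $f$.

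Suppose that $y_k\to y$ with $y_k\in Q$, and choose representatives $y_k'$. They have the same norms as the $y_k$, so they are bounded in the finite-dimensional space $V'$. Every cluster point $y'$ satisfies $M(y')=M(y)$. If $y\notin Q$, all cluster points lie on the boundary of $Q'$, and so $F(y_k)\to\infty$.

If $y\in Q$, the same argument shows that the representatives approach the compact orbit $\{y'\in V':M(y')=M(y)\}\subset Q'$. Multiply $f$ by a smooth invariant cutoff that has compact support in $Q'$ and equals one near this orbit. The components of $M$ generate the invariant polynomials of $\Gamma'$, as we see by treating its factors one at a time. By Theorem 2.3, the product equals $\varphi\circ M$ on $V'$ for a smooth $\varphi$. Hence $F=\varphi\circ M$ near $y$ in $V$. Since $M$ is a continuous polynomial map, $F$ is smooth in the Fréchet sense.

Finally, let $y\in Q$ and $u\in V$, and choose $\gamma$ for this pair by (9). Then
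$$F(y+su)=f(\gamma y+s\,\gamma u)\qquad\text{for }s\text{ near }0.$$
Convexity and both barrier inequalities therefore pass from $f$ to $F$. □

## 6 Optimal Barrier Parameters and Complexity

We can now state the main result.

**Theorem 6.1** *Let $\mathcal Q$ satisfy Assumption 3.1 and have order $j$.*

(i) *There are $\kappa,q_0>0$, depending only on $\mathcal Q$, such that every tree of mesh at most $q_0$ satisfies*
$$\nu(\mathcal Q_{\mathcal T})\ge\hat\nu(\mathcal Q_{\mathcal T})\ge\kappa N_j^*.$$

(ii) *If Assumption 3.2 also holds, then every tree satisfies*
$$\nu(\mathcal Q_{\mathcal T})\le\big(d+2(T-j)d^2\big)N_j.$$

*In particular, under both assumptions, $\nu(\mathcal Q_{\mathcal T})$ and $\hat\nu(\mathcal Q_{\mathcal T})$ are $\Theta(K_1\cdots K_j)$ on the equiprobable trees whose branching numbers are all at least $1/q_0$.*

*Proof* (i) The case $j=0$ is trivial, so let $j\ge1$. There are $y\in\mathcal Q$ and $y'\in\mathcal S\setminus\mathcal Q$ with $M_{j-1}(y)=M_{j-1}(y')$. Choose $R>\|y\|$ and put
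$$\mathcal B:=\{z\in\mathcal Q:\|z\|<R\}.$$
This bounded set satisfies Assumption 3.1 and has order at least $j$. By Lemma 5.2 and scaling, there are $c,c'\in\mathcal S$ with $\|c\|_\infty,\|c'\|_\infty\le1$ such that
$$M_{j-1}(c)=M_{j-1}(c'),\qquad3a:=h_{\mathcal B}(c)-h_{\mathcal B}(c')>0.$$
By Lemma 5.3(ii), there is $q_0>0$ such that $\bar h_{\mathcal B_{\mathcal T}}$ is within $a$ of $h_{\mathcal B}$ at both $c$ and $c'$ whenever the mesh is at most $q_0$. Theorem 5.1 at stage $j-1$ and inequality (1) then give
$$a\le\bar h_{\mathcal B_{\mathcal T}}(c)-\bar h_{\mathcal B_{\mathcal T}}(c')\le800\,R\,\Big(\frac{2\hat\nu(\mathcal Q_{\mathcal T})}{N_j^*}\Big)^{1/3}.$$
The claim follows with $\kappa:=\frac12\big(a/(800R)\big)^3$.

(ii) By (6) and (7), Theorem 5.2 applies to $\mathcal Q_{\mathcal T}$ with $n=dN_j$ and $m=(T-j)N_j$. □

**Corollary 6.1** *Let $\mathcal Q$ satisfy Assumptions 3.1 and 3.2 and have order $j$, and let Problem (3) be feasible. There is a barrier for which the short-step path-following method, started sufficiently close to the central point with path parameter $\mu^0$, reduces this parameter to $\epsilon\le\mu^0/2$ in*
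$$O\big(d\sqrt{TN_j}\,\ln(\mu^0/\epsilon)\big)$$
*Newton iterations. This bound depends neither on $\mathcal X$ nor on the tree after stage $j$.*

*Proof* Compose the barrier of Theorem 6.1(ii) with $\mathcal A$ and add $-\ln(\rho^2-\|x\|^2)$. The sum has parameter $O(Td^2N_j)$ and a boundedly invertible Hessian. The short-step estimate in a Hilbert space [2] applies. □

Because Theorem 6.1(i) allows auxiliary variables, it also restricts conic reformulations. A symmetric cone of rank $r$ has an $r$-barrier. Under the hypotheses of that part, every strictly feasible symmetric cone representation of $\mathcal Q_{\mathcal T}$ must therefore have rank at least $\kappa N_j^*$, however large the dimensions of its second-order cones may be.

We next allow the constraint to be approximated. For bounded $\mathcal Q$, define
$$e_i(\mathcal Q):=\inf\{d_H(\mathcal Q,\mathcal P):\ \mathcal P\text{ satisfies Assumption 3.1 and has order at most }i\}.$$
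On a fixed tree, the best error attainable with parameter $\vartheta$ is
$$E(\mathcal T,\vartheta):=\inf\{d_H(\mathcal Q_{\mathcal T},P):\ P\subset\mathcal S_{\mathcal T}\text{ is nonempty and convex},\ \hat\nu(P)\le\vartheta\}.$$
The competitors $P$ need not be symmetric and may be chosen separately for each tree.

**Theorem 6.2** *Let $\mathcal Q$ be bounded and satisfy Assumptions 3.1 and 3.2, and let $0\le i<T$. Let $\mathcal T_k$ be trees whose meshes tend to zero, and suppose that*
$$\vartheta_k\ge\big(d+2(T-i)d^2\big)N_i(\mathcal T_k),\qquad\frac{\vartheta_k}{N_{i+1}^*(\mathcal T_k)}\to0.$$
*Then $E(\mathcal T_k,\vartheta_k)\to e_i(\mathcal Q)$.*

*Proof* Let $\mathcal P$ be admissible in the definition of $e_i(\mathcal Q)$. Theorem 6.1(ii) gives $\nu(\mathcal P_{\mathcal T_k})\le\vartheta_k$, and Lemma 5.1 gives $d_H(\mathcal Q_{\mathcal T_k},\mathcal P_{\mathcal T_k})\le d_H(\mathcal Q,\mathcal P)$. Hence $E(\mathcal T_k,\vartheta_k)\le e_i(\mathcal Q)$. This number is finite, since a ball has order zero.

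Conversely, let $e>\liminf_kE(\mathcal T_k,\vartheta_k)$. Along a subsequence, choose convex sets $P_k$ with $\hat\nu(P_k)\le\vartheta_k$ and $d_H(\mathcal Q_{\mathcal T_k},P_k)\le e$. These sets are uniformly bounded. By Lemma 5.3(i) and the separability of $\mathcal S$, a further subsequence of $\bar h_{P_k}$ converges pointwise to a sublinear function $h$ that is invariant under rearrangements. Theorem 5.1 shows that $h(c)$ depends only on $M_i(c)$. By (8) and Lemma 5.3(ii),
$$|h(c)-h_{\mathcal Q}(c)|\le e\|c\|\qquad(c\in\mathcal S).\tag{10}$$

Consider the law-invariant convex set
$$\mathcal P^0:=\{y\in\mathcal S:\langle c,y\rangle\le h(c)\text{ for all }c\in\mathcal S\}.$$
Lemma 5.1 gives $h(\Pi_{\mathcal T}c)\le h(c)$. For $y\in\mathcal S_{\mathcal T}$, it is therefore enough to test $c\in\mathcal S_{\mathcal T}$. So $\mathcal P^0_{\mathcal T}$ is nonempty and has support function $h$ on $\mathcal S_{\mathcal T}$.

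For $a>0$, put $\mathcal P:=\mathcal P^0+\{y\in\mathcal S:\|y\|<a\}$. By Lemma 5.1, $\mathcal P_{\mathcal T}$ is the sum of $\mathcal P^0_{\mathcal T}$ and an open ball. Thus $\mathcal P$ is bounded, satisfies Assumption 3.1, and has support function $h(c)+a\|c\|$. Since $M_i(c)$ determines $\|c\|$, Lemma 5.2 shows that $\mathcal P$ has order at most $i$.

By (10), $d_H(\mathcal Q_{\mathcal T},\mathcal P_{\mathcal T})\le e+a$ on every tree, and hence $e_i(\mathcal Q)\le e+a$. Let $a$ tend to zero and $e$ tend to the lower limit. □

For the equiprobable $K$-ary tree and a noninteger $\alpha\in(0,T)$, Theorem 6.2 says that the best error with parameter $K^\alpha$ tends to $e_{\lfloor\alpha\rfloor}(\mathcal Q)$.

As an illustration, the constraint (4) has support function $\big(\mathbb E(c_+^2+c_-^2/4)\big)^{1/2}$. At the unit vectors $\pm z_2(\omega_T)$ of Section 3.3, which have the same $M_{T-1}$, its values are arbitrarily close to $1$ and $1/2$. By Lemma 5.2, $e_{T-1}\ge1/4$. The ball of radius $3/4$ attains this error. Consequently, no convex set with parameter $o(K^T)$ approximates (4) asymptotically better than a ball, whose parameter is one.

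Our last theorem treats continuous distributions directly. Law invariance and $M_0$ are defined on $L^2$ by the same formulas as before.

**Theorem 6.3** *Let $\mathcal Q\subseteq L^2(\Omega;\mathbb R^d)$ be nonempty, open, convex and law-invariant. The following are equivalent:*

(a) $\nu(\mathcal Q)<\infty$;

(b) $\hat\nu(\mathcal Q)<\infty$;

(c) *membership in $\mathcal Q$ depends only on $\mathbb Ey$ and on the matrices $\mathbb E[\Delta_ty\,(\Delta_ty)^{\mathsf T}]$, $t=1,\dots,T$.*

*In this case, $\nu(\mathcal Q)\le d+2Td^2$.*

*Proof* The decomposition (6) with $j=0$ holds in $L^2$, with the spaces $H_t:=\Delta_tL^2(\Omega;\mathbb R)$. Theorem 5.2 shows that (c) implies (a), with the stated bound. Clearly (a) implies (b).

Assume (b). The set $\mathcal Q\cap\mathcal S$ is dense in $\mathcal Q$ and satisfies Assumption 3.1. By Lemma 5.1 and continuity, $\Pi_{\mathcal T}\mathcal Q$ lies between $\mathcal Q_{\mathcal T}$ and its closure. It is open in $\mathcal S_{\mathcal T}$, so it equals $\mathcal Q_{\mathcal T}$. Hence $\hat\nu(\mathcal Q_{\mathcal T})\le\hat\nu(\mathcal Q)$ for every tree, and Theorem 6.1(i) shows that $\mathcal Q\cap\mathcal S$ has order zero.

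Let $y\in\mathcal Q$ and $y'=\gamma y$, where $\gamma$ belongs to the product of the orthogonal groups of the $H_t$. Project $y$ and $y'$ onto the equiprobable $2^k$-ary tree, obtaining $y_k\in\mathcal Q$ and $y_k'$. They have equal means. Denote their components in (6) by $Y_{k,t}$ and $Y_{k,t}'$. For large $k$, polar decomposition gives
$$Y_{k,t}'=(Y_{k,t}'Y_{k,t}'^*)^{1/2}J_{k,t},\qquad J_{k,t}J_{k,t}^*=I.$$
Replace the first factor by $(Y_{k,t}Y_{k,t}^*)^{1/2}$. The resulting step function $y_k''$ satisfies $M_0(y_k'')=M_0(y_k)$, so it belongs to $\mathcal Q$. The two square roots have the same limit, and therefore $y_k''\to y'$.

Thus the open set $\gamma\mathcal Q$ lies in the closure of $\mathcal Q$, and hence in $\mathcal Q$. By (2), this invariance is (c). □

In particular, the single constraint (4) has no barrier with finite parameter in $L^2$, and neither does any extended formulation of it. Table 1 lists the consequences of Theorem 6.1 for the models of Section 3.3.

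**Table 1** Optimal barrier parameters on the equiprobable $K$-ary tree as $K\to\infty$.

| Constraint | Order | Optimal parameter |
|---|---|---|
| $\mathbb Ey+\sqrt{\operatorname{Var}y}<1$ | $0$ | $\Theta(1)$ |
| $\operatorname{CVaR}_\alpha(\mathbb E_jy)<1$, with $1\le j\le T$ and $0<\alpha<1$ | $j$ | $\Theta(K^j)$ |
| $\mathbb E\sqrt{\mathbb E_j(y-\mathbb E_jy)^2}<1$, with $1\le j<T$ | $j$ | $\Theta(K^j)$ |
| $\mathbb E(y_+^2+4y_-^2)<1$ | $T$ | $\Theta(K^T)$ |
| $y<1$ in every scenario | $T$ | $\Theta(K^T)$ |

## 7 Concluding Remarks

For law-invariant open convex constraints on finite-dimensional outcomes, one integer determines the growth of the optimal barrier parameter on equiprobable trees with large branching numbers. The constraints with a scenario-independent parameter are exactly those determined by the mean and the covariances of the martingale increments.

Neither law invariance nor Assumption 3.2 can be dropped from this classification. Without law invariance, one can bound any chosen collection of Haar coefficients and obtain intermediate growth rates on dyadic trees. For infinite-dimensional $\mathcal H$, the constraint $\|\mathbb E[y\otimes y]\|_{\mathrm{op}}<1$ has order zero. On $K$ equiprobable scenarios, however, the outcomes $y_k=\sqrt K\,a_ku_k$ with orthonormal $u_k$ cut out the cube $\max_k|a_k|<1$. Its parameter is therefore at least $K$ by [1, Proposition 2.3.6].

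The lower bounds concern the constraint on the full space of outcomes. A particular problem whose outcomes lie in a small subspace may have a better barrier. For trees with very unequal probabilities, our two bounds involve $N_j^*$ and $N_j$ and need not match. The exact dependence on the probabilities in that case is not settled here.
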